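\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Local linear convergence of the randomized Kaczmarz method for complex phase retrieval at the information-theoretic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the sampling ratio at which the randomized Kaczmarz algorithm for phase retrieval in $\C^n$ becomes locally linearly convergent, with a radius and a rate that do not deteriorate with $n$. Existing guarantees need $m\ge Cn$ random sensing vectors for a large constant $C$, and rest on a convexity-type condition under which every step contracts in expectation. We prove that $m\ge(2+\gamma)n$ vectors drawn uniformly from the sphere suffice for any fixed $\gamma>0$, and that three random orthonormal bases suffice. For a fixed signal and bounded $m/n$, with high probability over the sensing vectors, every initial point within a small constant relative distance of the signal leads to accuracy $\epsilon$ in $O(n\log(1/\epsilon))$ steps, with any prescribed probability less than one. With fewer than $2n$ vectors, or with two bases, almost every signal is not determined by its measurements. The convexity-type condition is false in this regime. We replace it by a deterministic condition for random projections onto nonconvex sets, under which the error contracts over many steps although single steps may expand it. The same theorem gives the sharp ratio $m/n>2r$ for the local recovery of a well-conditioned positive semidefinite matrix of fixed rank $r$ from rank-one measurements.
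\end{abstract}

\section{Introduction}
Let $\bz\in\C^n$ be an unknown vector, and suppose that for known unit vectors $\ba_1,\dots,\ba_m\in\C^n$ we observe
\begin{equation}\label{eq:problem}
y_i=|\ba_i^*\bz|,\qquad i=1,\dots,m.
\end{equation}
Phase retrieval asks for $\bz$, up to a global phase. A generic family of $2n$ vectors determines almost every signal \cite{BCE,HRWX}, and no family of $2n-1$ vectors does \cite{Xu}. Can a simple iterative method still converge quickly when $m$ is barely larger than $2n$?

The known guarantees for semidefinite relaxation \cite{CSV}, Wirtinger flow \cite{CLS} and alternating projections \cite{Wald} need $m\ge Cn$ or more, with a large constant $C$. Sharp constants are available for approximate message passing: Ma, Xu and Maleki \cite{MXM} show that its state evolution, which describes a fixed number of iterations as $n\to\infty$, is attracted to the solution from a close enough initialization when $m/n>2$.

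Our subject is the randomized Kaczmarz algorithm, introduced for phase retrieval by Wei \cite{Wei}. In the real case, Tan and Vershynin \cite{TV} and Jeong and G\"unt\"urk \cite{JG} proved local linear convergence for $m\ge Cn$. For the complex case, Zhang and Yu \cite{ZY} tied convergence to a local convexity property of the amplitude loss, and stated guarantees for $m\ge Cn\log n$ when the sensing vectors are uniform on the sphere or form random orthonormal bases. Their statements measure the error by $\|\bx-\bz\|$; since each $e^{it}\bz$ is a fixed point, the error has to be measured modulo the phase. Huang and Wang \cite{HW} did so, and proved local linear convergence for $m\ge Cn$ vectors uniform on the sphere. To our knowledge, theirs is the strongest guarantee in the literature. All of these proofs show that a single step contracts in expectation.

\subsection{Randomized Kaczmarz algorithm for linear systems}
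For a consistent linear system $\bA\bx=\mathbf b$ with $m$ unit rows, the Kaczmarz algorithm \cite{Kacz} repeatedly projects onto the solution set of one equation. Strohmer and Vershynin \cite{SV} showed that when the equation is chosen uniformly at random, each step multiplies the expected squared error by at most $1-\lambda_{\min}(\bA^*\bA)/m$. With random rows, $O(n\log(1/\epsilon))$ steps therefore suffice as soon as the number of equations exceeds the number of unknowns by a constant factor. We prove the local version of this statement for phase retrieval.

\subsection{Randomized Kaczmarz algorithm for phase retrieval}
We treat \eqref{eq:problem} together with its version of rank $r$, in which $Z\in\C^{n\times r}$ is unknown and $y_i=|\ba_i^*Z|$ is the Euclidean norm of the row vector $\ba_i^*Z$. Then $y_i^2=\ba_i^*ZZ^*\ba_i$ are rank-one measurements of a positive semidefinite matrix, a problem studied in \cite{KRT,LMCC} and, with the Kaczmarz algorithm, in \cite{ChiLu}. The projection onto $\{X:|\ba_i^*X|=y_i\}$ is
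\begin{equation}\label{eq:projection}
P_i(X)=X+\Big(\frac{y_i}{|\ba_i^*X|}-1\Big)\ba_i\ba_i^*X,
\end{equation}
where a fixed nearest point is taken if $\ba_i^*X=0$. The algorithm is
\begin{equation}\label{eq:Kaczmarz}
X_{k+1}=P_{i_k}(X_k),\qquad i_0,i_1,\dots\text{ independent and uniform on }\{1,\dots,m\}.
\end{equation}
The error is $\dist(X,Z)=\min_U\|X-ZU\|_F$, the minimum being over unitary $r\times r$ matrices. For $r=1$ it is the distance modulo a global phase.

We use the two models of \cite{ZY}. In the \emph{spherical model}, the $\ba_i$ are independent and uniform on the unit sphere; normalized complex Gaussian vectors have this law. In the \emph{unitary model}, $m=Kn$ and the $\ba_i$ are the columns of $K$ independent Haar unitary matrices.

\subsection{Contribution}
\begin{itemize}
\item For a fixed signal and bounded $m/n$, we prove local linear convergence when $m\ge(2+\gamma)n$ in the spherical model and when $K\ge3$ in the unitary model. The radius of the basin and the contraction per $n$ steps do not depend on $n$. For a well-conditioned $Z$ of fixed rank $r$, the requirements are $m\ge(2r+\gamma)n$ and $K\ge2r+1$. The ratio $2r$ cannot be lowered.
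\item These results cannot be obtained by sharpening the constants in the earlier analyses. Near the threshold, the conditions of \cite{ZY,HW} fail at points within distance $O(n^{-1/2})$ of the signal (Proposition~\ref{prop:fail}).
\item We give a deterministic condition for random projections onto nonconvex sets that requires neither convexity nor contraction of single steps (Theorem~\ref{thm:det}). Its main hypotheses are that the linearized system is well conditioned, and that small disjoint groups of constraints interact weakly.
\end{itemize}
For a fixed system, local linear convergence of projection methods under a nondegeneracy condition is classical; see for example \cite{LLM}. For \eqref{eq:problem}, however, linearization is only valid within distance $\min_iy_i$ of the signal, which is about $1/n$. In a ball of constant radius, a constant fraction of the equations can have entirely wrong phases, and this is the difficulty that we have to handle.

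\subsection{Notation}
The letters $C$ and $c$ denote positive constants that may change from line to line; their dependence on the parameters is stated in each section. Complex spaces carry the real inner product $\ip XY=\operatorname{Re}\operatorname{tr}(X^*Y)$, and $^T$ is the adjoint for this inner product. For a linear map, $\|\cdot\|$ is the operator norm. An element of $(\R^d)^m$ is a \emph{block vector}. Its blocks are measured by $|\cdot|$ and the whole vector by $\|\cdot\|$. It is \emph{$s$-sparse} if at most $s$ blocks are nonzero.

\section{Main Result}
\begin{thm}\label{thm:main}
For every $0<\gamma\le1$ there are constants $C,c,\rho>0$, depending only on $\gamma$, with the following property. Fix $\bz\in\C^n\setminus\{0\}$, and assume either
\begin{enumerate}
\item[(a)] the spherical model with $(2+\gamma)n\le m\le n/\gamma$, or
\item[(b)] the unitary model with $3\le K\le1/\gamma$.
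\end{enumerate}
With probability at least $1-Ce^{-cn}$ over the sensing vectors, the following holds for all $0<\delta<1$, all $\bx_0$ with $\dist(\bx_0,\bz)\le\rho\sqrt\delta\,\|\bz\|$, all $k\ge0$ and all $0<\epsilon\le1$:
\begin{equation}\label{eq:main}
\Pr\Big(\dist^2(\bx_k,\bz)\le\epsilon\,\dist^2(\bx_0,\bz)\Big)\ge1-\delta-\frac{C}{\epsilon}\,e^{-ck/n}.
\end{equation}
The probability in \eqref{eq:main} is over the indices $i_0,i_1,\dots$ only.
\end{thm}

Thus $O(n\log\frac1{\epsilon\delta})$ steps, each of cost $O(n)$, give accuracy $\epsilon$ with probability $1-2\delta$. The initial point may depend on the data in any way. Theorem~\ref{thm:main} is the case $r=1$ of the next result.

\begin{thm}\label{thm:rank}
Let $r\ge1$ and $0<\gamma\le1$. Fix a nonzero $Z\in\C^{n\times r}$ whose $r$-th singular value is at least $\gamma\|Z\|_F$. Assume either the spherical model with $(2r+\gamma)n\le m\le n/\gamma$, or the unitary model with $2r+1\le K\le1/\gamma$. Then the conclusion of Theorem~\ref{thm:main} holds for the iteration \eqref{eq:Kaczmarz}, with $Z$ and $\|Z\|_F$ in place of $\bz$ and $\|\bz\|$, and with constants depending only on $r$ and $\gamma$.
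\end{thm}

The ratio $2r$ is optimal, whatever the sensing vectors are.

\begin{prop}\label{prop:lower}
(a) If $m<2nr-r^2$, then for Lebesgue almost every $Z$, each neighborhood of $Z$ contains a fixed point $X$ of all the $P_i$ with $\dist(X,Z)>0$.

(b) For $r=1$ and $n\ge2$, any two orthonormal bases fail to determine almost every $\bz$ up to a global phase.
\end{prop}
\begin{proof}
(a) The map $Z\mapsto(|\ba_i^*Z|^2)_i$ is polynomial, so its differential attains its maximal rank on an open set of full measure. By the constant rank theorem, the level set through a point of that set is locally a manifold of dimension at least $2nr-m>r^2$. The set $\{ZU\}$ has dimension at most $r^2$.

(b) The squared measurements in each basis add up to $\|\bz\|^2$, so one of the $2n$ vectors can be deleted without loss of information. By \cite[Theorem 1.2]{Xu}, the signals that are determined by $2n-1$ given vectors form a null set.
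\end{proof}

The idea of the proof of Theorem~\ref{thm:rank} is as follows. Projecting onto an equation whose phase is wrong can increase the error, but only by $O(y_i)$. Between two visits to this equation, the other equations repair the damage. Because the order is random, a long gap between visits soon occurs, and after it the equation is back in its linear regime. So each equation on its own causes only a bounded amount of damage. Near the signal, the equations with wrong phases form a small fraction of the system and barely influence one another, so their contributions can be added. Separating the self-interaction of one equation from the influence of the rest is the idea of the cavity method \cite{MPV}, and the way we close the estimate is a small-gain argument in the spirit of \cite{Zames}.

The proof has three steps. Section~\ref{sec:step1} states the deterministic condition and derives convergence from two estimates. Section~\ref{sec:step2} proves these estimates. Section~\ref{sec:step3} verifies the condition in both models.

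\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:rank}]
By scaling, assume $\|Z\|_F=1$. By increasing $C$, assume that $n$ is large. Theorem~\ref{thm:random} supplies $B,\Lambda,\mu$, and Theorem~\ref{thm:det} then supplies $\theta$. For this $\theta$, Theorem~\ref{thm:random} gives $\nu$ and $\eta$ for which the deterministic condition holds with probability at least $1-Ce^{-cn}$. Theorem~\ref{thm:det} now gives $\rho$ and, since $m\le n/\gamma$, the bound \eqref{eq:main}.
\end{proof}

\section{Step 1: Convergence under a deterministic condition}\label{sec:step1}
For $1\le i\le m$, let $A_i:\R^D\to\R^d$ be linear with $A_iA_i^T=I$, and let $\cC_i\subset\R^d$ be closed. Write $A:\R^D\to(\R^d)^m$ for the map with blocks $A_i$. The projection onto $\{x:A_ix\in\cC_i\}$ is
\[
P_i(x)=x+A_i^T\big(p_i(A_ix)-A_ix\big),
\]
where $p_i(u)$ is a point of $\cC_i$ nearest to $u$, chosen by a fixed rule. We consider $x_{k+1}=P_{i_k}(x_k)$ with independent uniform indices. Let $\cZ$ be a nonempty closed set of points that satisfy all the constraints. For $z\in\cZ$, define the correction
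\[
\kappa_i(w)=p_i(A_iz+w)-(A_iz+w),\qquad w\in\R^d.
\]
Since $A_iz\in\cC_i$, we have $|\kappa_i(w)|\le|w|$.

Let $B,\Lambda\ge1$, let $\mu,\theta,\nu,\eta\in(0,1]$, and put $s=\lceil\nu m\rceil$. We say that $z$ satisfies the \emph{deterministic condition} if there are orthogonal projections $\Pi_i$ on $\R^d$, numbers $y_i>0$, and a subspace $\cT\subset\R^D$ with orthogonal projection $Q$, such that the operator
\[
H=Q+\sum_{i=1}^mA_i^T\Pi_iA_i
\]
and these data have the following five properties.
\begin{enumerate}
\item[(A1)] For all $i$ and $w$,
\[
|\kappa_i(w)+\Pi_iw|\le B|w|^2/y_i\qquad\text{and}\qquad|w+\kappa_i(w)|\le|w|+By_i.
\]
\item[(A2)] For all $\zeta\in\cT$ and all $i$,
\[
\Pi_iA_i\zeta=0,\qquad|A_i\zeta|\le By_i\|\zeta\|,\qquad\dist(z+\zeta,\cZ)\le B\|\zeta\|^2.
\]
\item[(A3)] $\|A\|^2\le\Lambda-1$, and $H_i:=H-A_i^T\Pi_iA_i\succeq\mu I$ for every $i$.
\item[(A4)] At most $s$ indices satisfy $y_i<\eta/\sqrt m$.
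\item[(A5)] For all integers $p\ge0$ and all $2s$-sparse block vectors $\alpha,\beta$ with disjoint supports,
\[
|\ip{\alpha}{AH^pA^T\beta}|\le\theta(2\Lambda)^p\|\alpha\|\|\beta\|.
\]
\end{enumerate}
In (A1), $\Pi_i$ projects onto the normal space of $\cC_i$ at $A_iz$, and $y_i$ is the scale on which the linearization is valid. The subspace $\cT$ in (A2) accounts for symmetries such as the global phase. Property (A3) says that the linearized system is well conditioned even after any one constraint is removed. For $p=0$, (A5) bounds the restricted orthogonality constant of Cand\`es and Tao \cite{CT}.

\begin{thm}\label{thm:det}
Given $B,\Lambda,\mu$, there are $\theta,C,c,m_0>0$ depending only on them, and for all $\nu,\eta$ there is $\rho=\rho(B,\Lambda,\mu,\nu,\eta)>0$, such that the following holds. Suppose that $m\ge m_0$ and that every $z\in\cZ$ satisfies the deterministic condition with these parameters. If $\Delta=\dist(x_0,\cZ)<\rho$, then for all $k\ge0$ and $0<\epsilon\le1$,
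\begin{equation}\label{eq:det}
\Pr\big(\dist^2(x_k,\cZ)\le\epsilon\Delta^2\big)\ge1-\frac{\Delta^2}{\rho^2}-\frac C\epsilon\,e^{-ck/m}.
\end{equation}
Moreover, $x_k$ converges to a point of $\cZ$ with probability at least $1-\Delta^2/\rho^2$.
\end{thm}

In this section and the next, constants depend only on $B,\Lambda,\mu$, except that $C_T$ also depends on a positive integer $T$. We assume $m\ge\Lambda$. Let $z\in\cZ$ be nearest to $x_0$, and set
\[
h_k=x_k-z,\qquad w_{k,i}=A_ih_k,\qquad\kappa_{k,i}=\kappa_i(w_{k,i}),\qquad N_{k,i}=\kappa_{k,i}+\Pi_iw_{k,i}.
\]
These are determined by $i_0,\dots,i_{k-1}$, and $\E_k$ denotes the conditional expectation given those indices. Dropping the subscript $i$ gives the corresponding block vector. We have $\|h_0\|=\Delta$, $h_{k+1}=h_k+A_{i_k}^T\kappa_{k,i_k}$, and
\begin{equation}\label{eq:N}
|N_{k,i}|\le\min\big(2|w_{k,i}|,\;B|w_{k,i}|^2/y_i\big).
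\end{equation}
We measure nonlinear effects by
\[
\sigma_i(w)=\min\big(|w|^3/y_i,\;|w|^2\big).
\]
This function increases with $|w|$ and satisfies $\sigma_i(\lambda w)\le\lambda^3\sigma_i(w)$ for $\lambda\ge1$. Hence $\sigma_i$ of a sum of $j$ terms is at most $j^3$ times the sum of their $\sigma_i$-values.

\begin{lemma}[Energy balance]\label{lem:energy}
For every $k\ge0$,
\begin{align}
\E\|h_k\|^2+\frac\mu m\sum_{l<k}\E\|h_l-Qh_l\|^2&\le\Delta^2+\frac{8B}m\sum_{l<k}\sum_{i=1}^m\E\sigma_i(w_{l,i}),\label{eq:energy}\\
\E\|h_k\|^4&\le e^{15\Lambda k/m}\Delta^4.\label{eq:fourth}
\end{align}
\end{lemma}
\begin{proof}
Omit the subscripts $(l,i_l)$. A step changes $\|h\|^2$ by $|w+\kappa|^2-|w|^2$. Since $w+\kappa=(I-\Pi)w+N$, \eqref{eq:N} gives
\[
|w+\kappa|^2-|w|^2\le-|\Pi w|^2+4|w||N|\le-|\Pi w|^2+8B\sigma(w).
\]
By (A2) and (A3), $\sum_i|\Pi_iA_ih|^2\ge\mu\|h-Qh\|^2$. Averaging over $i_l$ and summing over $l$ proves \eqref{eq:energy}.

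Next, $|w+\kappa|\le2|w|$ gives $\|h_{l+1}\|^2\le\|h_l\|^2+3|w|^2$. As $|w|\le\|h_l\|$, it follows that $\|h_{l+1}\|^4\le\|h_l\|^4+15\|h_l\|^2|w|^2$. Thus $\E_l\|h_{l+1}\|^4\le(1+15\Lambda/m)\|h_l\|^4$, which proves \eqref{eq:fourth}.
\end{proof}

To bound the last sum in \eqref{eq:energy}, we split the error according to the constraint that produced it. Let $R=I-H/m$, so that $0\preceq R\preceq(1-\mu/m)I$, and let
\[
\xi_{k,i}=\mathbf 1_{\{i_k=i\}}\kappa_{k,i}+\frac1m\Pi_iw_{k,i}.
\]
Then $h_{k+1}=Rh_k+Qh_k/m+\sum_iA_i^T\xi_{k,i}$. Iterating this identity,
\begin{equation}\label{eq:duhamel}
h_k=R^kh_0+\zeta_k+\sum_{i=1}^mv_{k,i},
\end{equation}
where
\[
\zeta_k=\frac1m\sum_{l<k}R^{k-1-l}Qh_l,\qquad v_{k,i}=\sum_{l<k}R^{k-1-l}A_i^T\xi_{l,i}.
\]
Since $H$ is the identity on $\cT$, we have $\zeta_k\in\cT$. The \emph{input} to constraint $i$ is the part of its error that it did not produce itself:
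\[
f_{k,i}=w_{k,i}-A_iv_{k,i}.
\]
The next two lemmas are proved in Section~\ref{sec:step2}.

\begin{lemma}[A single constraint has bounded gain]\label{lem:gain}
There are constants $C_1$ and $m_0$ such that, if $m\ge m_0$, then for all $i$ and $k$,
\[
\sum_{l<k}\E\sigma_i(w_{l,i})\le C_1\sum_{l<k}\E\sigma_i(f_{l,i}).
\]
\end{lemma}

\begin{lemma}[The inputs are small]\label{lem:input}
If $\Delta\le1$ and $k\le Tm$, then
\[
\sum_{i=1}^m\E\sigma_i(f_{k,i})\le64\Lambda\Big(1-\frac\mu m\Big)^k\Delta^2+C_T\Big(\theta^2+\frac{\Delta}{\eta^2\nu^2}\Big)\Delta^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We may assume $\Delta>0$. Set
\[
C_2=1+8BC_1(64\Lambda/\mu+1),\qquad T=\lceil12C_2^2/\mu\rceil.
\]
With $C_T$ from Lemma~\ref{lem:input}, choose $\theta\le1$ and $\rho\le1$ so that
\[
TC_T\theta^2\le\frac12,\qquad TC_T\rho\le\frac{\eta^2\nu^2}2,\qquad2B^2e^{15\Lambda T}\rho^2\le\frac{C_2}{\mu T}.
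\]
For $\Delta<\rho$ and $k\le Tm$, Lemmas~\ref{lem:energy}--\ref{lem:input} give
\begin{equation}\label{eq:window}
\E\|h_k\|^2+\frac\mu m\sum_{l<k}\E\|h_l-Qh_l\|^2\le C_2\Delta^2.
\end{equation}
By (A2), $\dist(x_l,\cZ)\le\|h_l-Qh_l\|+B\|h_l\|^2$. Together with \eqref{eq:fourth} and \eqref{eq:window}, this yields
\begin{equation}\label{eq:average}
\frac1{Tm}\sum_{l<Tm}\E\dist^2(x_l,\cZ)\le\frac{2C_2}{\mu T}\Delta^2+2B^2e^{15\Lambda T}\Delta^4\le\frac{3C_2}{\mu T}\Delta^2.
\end{equation}

Let $\Phi(x)=\min(\dist(x,\cZ),\rho)^2$. For \emph{every} initial point,
\begin{equation}\label{eq:bounded}
\E\Phi(x_k)\le C_2\Phi(x_0),\qquad k\le Tm.
\end{equation}
This follows from \eqref{eq:window} if $\Delta<\rho$, and is trivial otherwise. Restarting the chain at time $l$ gives $\E\Phi(x_{Tm})\le C_2\E\Phi(x_l)$. We average over $l<Tm$ and use \eqref{eq:average} to obtain
\begin{equation}\label{eq:contract}
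\E\Phi(x_{Tm})\le\frac{3C_2^2}{\mu T}\Delta^2\le\frac14\Phi(x_0)\qquad\text{whenever }\Delta<\rho.
\end{equation}

We finish with the stopping argument of \cite{TV}, applied every $Tm$ steps. Let $\tau$ be the first $j$ with $\dist(x_{jTm},\cZ)\ge\rho$. By \eqref{eq:contract}, $\Phi(x_{\min(j,\tau)Tm})$ is a nonnegative supermartingale, so $\Pr(\tau<\infty)\le\Delta^2/\rho^2$. Also by \eqref{eq:contract}, $\E[\Phi(x_{jTm})\mathbf1_{\{\tau>j\}}]\le4^{-j}\Delta^2$. With $j=\lfloor k/(Tm)\rfloor$, \eqref{eq:bounded} then gives
\[
\E\big[\Phi(x_k)\mathbf1_{\{\tau=\infty\}}\big]\le C_24^{-j}\Delta^2.
\]
Since $\epsilon\Delta^2<\rho^2$, Markov's inequality proves \eqref{eq:det}. The same bound shows that $\sum_k\dist(x_k,\cZ)<\infty$ almost surely on $\{\tau=\infty\}$. As $\|x_{k+1}-x_k\|\le\dist(x_k,\cZ)$, the iterates converge to a point of $\cZ$ on that event.
\end{proof}

\section{Step 2: Self-interaction and mutual interaction of the constraints}\label{sec:step2}
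\subsection{Proof of Lemma~\ref{lem:gain}}
Fix $i$ and omit it from the subscripts of $v,w,\kappa,N,f$. After dividing these vectors by $y_i$, we may assume $y_i=1$. Write
\[
u_k=\|v_k\|,\qquad t_k=|f_k|,\qquad\omega(u)=\min(u^2,u),\qquad\sigma(u)=u\,\omega(u).
\]
Since $|w_k|\le u_k+t_k$, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{l<k}\E\sigma(u_l)\le C\sum_{l<k}\E\sigma(t_l).
\end{equation}
We first derive a scalar recursion for $u_k$, and then construct a Lyapunov function for it.

Substituting $w_k=A_iv_k+f_k$ into $v_{k+1}=Rv_k+A_i^T\xi_{k,i}$ gives
\begin{equation}\label{eq:v}
v_{k+1}=\Big(I-\frac{H_i}m\Big)v_k+\frac1mA_i^T\Pi_if_k+\mathbf1_{\{i_k=i\}}A_i^T\kappa_k.
\end{equation}
Omit $k$ from now on. We claim that
\begin{equation}\label{eq:kick}
\|v+A_i^T\kappa\|\le u+g(u)+5t,\qquad\text{where }g(u)=\min(4Bu^2,B).
\end{equation}
On the one hand, $v+A_i^T\kappa=(I-A_i^T\Pi_iA_i)v+A_i^T(N-\Pi_if)$ has norm at most $u+t+|N|$. By \eqref{eq:N}, $|N|\le4t$ if $t\ge u$, and $|N|\le4Bu^2$ if $t\le u$. On the other hand, $v+A_i^T\kappa$ and $v$ have the same component in $\ker A_i$, and by (A1),
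\[
|A_i(v+A_i^T\kappa)|=|w+\kappa-f|\le|A_iv|+B+2t.
\]
So the norm is also at most $u+B+2t$, and \eqref{eq:kick} follows. By \eqref{eq:v}, \eqref{eq:kick} and (A3),
\begin{equation}\label{eq:scalar}
u_{k+1}\le\begin{cases}(1-\mu/m)u+t/m,&i_k\ne i,\\ u+g(u)+\Lambda u/m+6t,&i_k=i.\end{cases}
\end{equation}

Define the constants
\[
u_-=\frac\mu{32B},\qquad u_+=\frac{8B}\mu,\qquad\lambda=\frac{20}{\mu u_-},\qquad b=\frac{\mu u_-^3e^{-\lambda u_+}}{4B(u_++B)},
\]
and the functions
\[
\psi(u)=u^2e^{-\lambda u}+\frac{bu^2}{1+u},\qquad\Psi(u)=\int_0^u\psi(x)\,dx.
\]
Then $c\,\omega\le\psi\le C\omega$ and $|\psi'(u)|\le C\min(u,1)$. The key property is
\begin{equation}\label{eq:key}
\Psi(u+g(u))-\Psi(u)\le\frac\mu2\,u\,\psi(u)\qquad\text{for all }u\ge0.
\end{equation}
If $u\notin[u_-,u_+]$, then $g(u)\le\mu u/8$. Since $\psi(x)/x^2$ decreases, $\psi\le4\psi(u)$ on $[u,2u]$, and \eqref{eq:key} follows. If $u\in[u_-,u_+]$, then $\lambda u\ge1$, and the two parts of $\psi$ contribute at most
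\[
\int_u^\infty x^2e^{-\lambda x}\,dx\le\frac5\lambda u^2e^{-\lambda u}\le\frac\mu4u^3e^{-\lambda u}
\qquad\text{and}\qquad bB(u_++B)\le\frac\mu4u^3e^{-\lambda u}.
\]
This proves \eqref{eq:key}.

Now we estimate the increment of $\Psi(u_k)$. We use that $\Psi$ is increasing, that $g(u)\le2Bu$, and that $\psi\le C(\omega(u)+\omega(t))$ on any interval $[0,C(u+t)]$. If $i_k\ne i$, then \eqref{eq:scalar} and the bound on $\psi'$ give
\[
\Psi(u_{k+1})-\Psi(u)\le-\frac\mu mu\psi(u)+\frac C{m^2}\sigma(u)+\frac Cm\,t\big(\omega(u)+\omega(t)\big).
\]
If $i_k=i$, then \eqref{eq:scalar} and \eqref{eq:key} give
\[
\Psi(u_{k+1})-\Psi(u)\le\frac\mu2u\psi(u)+C\Big(\frac um+t\Big)\big(\omega(u)+\omega(t)\big).
\]
The second case has probability $1/m$, and $u\,\omega(t)\le\sigma(u)+\sigma(t)$. Therefore
\[
m\big(\E_k\Psi(u_{k+1})-\Psi(u)\big)\le-\frac\mu2u\psi(u)+C\Big(\frac{\sigma(u)}m+t\,\omega(u)+\sigma(t)\Big).
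\]
For $0<a\le1$ we have $t\,\omega(u)\le a\sigma(u)+a^{-2}\sigma(t)$, as one sees by separating the cases $t\le au$ and $t>au$. Also $u\psi(u)\ge c\sigma(u)$. Taking $a$ small and $m_0$ large, we arrive at
\[
m\big(\E_k\Psi(u_{k+1})-\Psi(u_k)\big)\le-c\,\sigma(u_k)+C\sigma(t_k).
\]
Since $\Psi\ge0$ and $\Psi(u_0)=0$, summing over $k$ proves \eqref{eq:goal}.\qed

\subsection{Proof of Lemma~\ref{lem:input}}
Let $G_j$ be the operator $AR^jA^T$ with its diagonal blocks set to zero, so that $\|G_j\|\le2\Lambda$. By \eqref{eq:duhamel},
\begin{equation}\label{eq:f}
f_k=AR^kh_0+A\zeta_k+\sum_{l<k}G_{k-1-l}\,\xi_l.
\end{equation}
We will split the last sum into a part that is small in norm and a part that is spread evenly over the blocks. By \eqref{eq:fourth}, $\E\|h_l\|^4\le C_T\Delta^4$ for $l\le Tm$. We use this bound and Minkowski's inequality without further comment.

First we record a consequence of (A5). Let $J$ be a uniformly random subset of $\{1,\dots,m\}$, and let $\alpha_J$ be the restriction of $\alpha$ to $J$. Then
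\[
\ip{\alpha}{G_j\beta}=4\E_J\ip{\alpha_J}{AR^jA^T\beta_{J^c}}.
\]
Expand $R^j=\sum_p\binom jp(-H/m)^p$. For $j\le Tm$ and $2s$-sparse $\alpha,\beta$, (A5) gives
\[
|\ip{\alpha}{G_j\beta}|\le\theta_T\|\alpha\|\|\beta\|,\qquad\theta_T:=4e^{2\Lambda T}\theta.
\]
Take for $\alpha$ the restriction of $G_j\beta$ to its $s$ largest blocks. It follows that for every $2s$-sparse $\beta$,
\begin{equation}\label{eq:split}
G_j\beta=\beta^\sharp+\beta^\flat,\qquad\|\beta^\sharp\|\le\theta_T\|\beta\|,\qquad\max_i|\beta_i^\flat|\le\frac{\theta_T}{\sqrt s}\|\beta\|.
\end{equation}

Let $\kappa_l^{(j)}$ be the block vector whose only nonzero block is $\kappa_{l,j}$, in position $j$. Then
\begin{equation}\label{eq:xi}
\xi_l=\Big(\kappa_l^{(i_l)}-\frac1m\sum_{j=1}^m\kappa_l^{(j)}\Big)+\frac1mN_l.
\end{equation}

\emph{The martingale term.} Apply \eqref{eq:split} to each $G_{k-1-l}\kappa_l^{(j)}$. The contribution of the first term of \eqref{eq:xi} to \eqref{eq:f} becomes $M^\sharp+M^\flat$, where, for fixed $k$, both are sums of martingale differences indexed by $l<k$. Since $\sum_j|\kappa_{l,j}|^2\le\Lambda\|h_l\|^2$,
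\[
\E\|M^\sharp\|^2\le\sum_{l<k}\frac{\theta_T^2\Lambda}m\E\|h_l\|^2\le C_T\theta^2\Delta^2.
\]
The differences $Y_l$ of a single block $M_i^\flat$ satisfy
\[
\E_l|Y_l|^2\le\frac{\theta_T^2\Lambda}{sm}\|h_l\|^2,\qquad\E_l|Y_l|^4\le\frac{16\theta_T^4\Lambda^2}{s^2m}\|h_l\|^4.
\]
Rosenthal's inequality for martingales in a Euclidean space \cite{Pinelis} states that
\[
\E\Big|\sum_lY_l\Big|^4\le C\E\Big(\sum_l\E_l|Y_l|^2\Big)^2+C\sum_l\E|Y_l|^4
\]
with an absolute constant $C$. Hence $\E|M_i^\flat|^4\le C_T\theta^4\Delta^4/s^2$.

\emph{The nonlinear term.} Write $N_l=N_l'+N_l''$, where $N_l'$ keeps the indices with $y_j<\eta/\sqrt m$ and the indices of the $s$ largest blocks of $w_l$. By (A4) and \eqref{eq:N}, $N_l'$ is $2s$-sparse and $\|N_l'\|\le2\sqrt\Lambda\|h_l\|$. At every other index,
\[
\frac{|w_{l,j}|}{y_j}\le\frac{\|w_l\|}{\sqrt s}\cdot\frac{\sqrt m}{\eta}\le\frac{\|w_l\|}{\eta\sqrt\nu},
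\]
so \eqref{eq:N} gives $\|N_l''\|\le B\Lambda\|h_l\|^2/(\eta\sqrt\nu)$. We apply \eqref{eq:split} to $N_l'$ and the bound $\|G_j\|\le2\Lambda$ to $N_l''$.

Combining the two terms, the last sum in \eqref{eq:f} equals $F^\sharp+F^\flat$, where
\[
\E\|F^\sharp\|^2\le C_T\Big(\theta^2\Delta^2+\frac{\Delta^4}{\eta^2\nu}\Big),\qquad\max_i\E|F_i^\flat|^4\le\frac{C_T\theta^4\Delta^4}{s^2}.
\]
So $f_k$ is a sum of four block vectors, and we bound the $\sigma_i$-values of each. For $AR^kh_0$ and $F^\sharp$ we use $\sigma_i(w)\le|w|^2$, together with $\|AR^kh_0\|^2\le\Lambda(1-\mu/m)^k\Delta^2$. For $A\zeta_k$, (A2) gives
\[
\sum_i\E\sigma_i(A_i\zeta_k)\le\sum_i\E\big[B\|\zeta_k\|\,|A_i\zeta_k|^2\big]\le B\Lambda\E\|\zeta_k\|^3\le C_T\Delta^3.
\]
For $F^\flat$ we use the quadratic bound at the at most $s$ indices of (A4), and the cubic bound at the others:
\[
\sum_i\E\sigma_i(F_i^\flat)\le s\max_i\E|F_i^\flat|^2+\frac{m^{3/2}}\eta\max_i\E|F_i^\flat|^3\le C_T\Big(\theta^2\Delta^2+\frac{\Delta^3}{\eta\nu^{3/2}}\Big).
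\]
Adding the four bounds and multiplying by $4^3=64$ proves the lemma.\qed

\section{Step 3: The spherical and unitary models}\label{sec:step3}
We now take $\R^D=\C^{n\times r}$, $\R^d=\C^{1\times r}$ and $A_iX=\ba_i^*X$. The set $\cC_i$ is the sphere of radius $y_i$, and $\cZ=\{ZU:U\text{ unitary}\}$. Let $\bA$ be the $m\times n$ matrix with rows $\ba_i^*$, so that $\|A\|=\|\bA\|$. In this section, constants depend only on $r$ and $\gamma$ unless stated otherwise, and $n$ is sufficiently large.

\begin{thm}\label{thm:random}
Assume the hypotheses of Theorem~\ref{thm:rank} and $\|Z\|_F=1$. There are $B,\Lambda,\mu$ depending only on $r,\gamma$, and for every $\theta$ there are $\nu,\eta,C,c$ depending only on $r,\gamma,\theta$, such that with probability at least $1-Ce^{-cn}$, every point of $\cZ$ satisfies the deterministic condition.
\end{thm}

Almost surely all $y_i>0$. Let $\Pi_i$ be the orthogonal projection onto the real line spanned by $\ba_i^*Z$, and let $\cT=\{Z\Omega:\Omega^*=-\Omega\}$. The theorem follows from four lemmas.

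\begin{lemma}\label{lem:geometry}
(A1) and (A2) hold at $Z$ with $B=6/\gamma^2$.
\end{lemma}
\begin{lemma}\label{lem:gap}
There are $\Lambda$ and $\mu$ such that (A3) holds at $Z$ with probability at least $1-Ce^{-cn}$.
\end{lemma}
\begin{lemma}\label{lem:small}
For every $\nu$ there is $\eta$ such that (A4) holds with probability at least $1-e^{-n}$.
\end{lemma}
\begin{lemma}\label{lem:orth}
For all $\Lambda$ and $\theta$ there is $\nu$ such that the probability that $\|\bA\|^2\le\Lambda-1$ and (A5) fails at $Z$ is at most $Ce^{-cn}$. Here $C$ and $c$ also depend on $\Lambda$ and $\theta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Apply Lemmas~\ref{lem:geometry}, \ref{lem:gap}, \ref{lem:orth} and~\ref{lem:small}, in this order. This gives the condition at $Z$. Right multiplication by a unitary matrix $U$ is an isometry of $\C^{n\times r}$ and of $\C^{1\times r}$ that commutes with each $A_i$ and preserves $\cC_i$ and $\cZ$. The proof of Lemma~\ref{lem:geometry} applies to any choice of nearest point, so the condition holds at $ZU$ with the same parameters.
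\end{proof}

We treat both models at once. In each, $\bA$ is obtained by stacking the first $q$ rows of independent Haar unitary $n\times n$ matrices $U_1,U_2,\dots$, with $q=1$ or $q=n$. Two tools will be used.

The first is concentration \cite[Corollary 17]{MM}. Let $F$ be a real function of independent Haar unitary matrices, each of size at least $n/2$. If $F$ is $L$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics, then
\begin{equation}\label{eq:conc}
\Pr(|F-\E F|\ge t)\le2\exp\big(-nt^2/(24L^2)\big).
\end{equation}

The second is a comparison with Gaussian vectors. Let $J_0=\{1,\dots,m\}$ in the spherical model. In the unitary model, let $J_0$ omit $2r$ indices from each basis. In both cases $|J_0|\ge m-2r/\gamma$.

\begin{lemma}\label{lem:compare}
Fix $J\subset J_0$ and a complex subspace $E\subset\C^n$ of dimension $2r$. The joint density of the projections of $(\ba_j)_{j\in J}$ onto $E$ is at most $16^{rm}$ times that of independent $CN(0,2I/n)$ vectors in $E$.
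\end{lemma}
\begin{proof}
Put $p=2r$. For $q'+p\le n$, a $q'\times p$ corner $S$ of a Haar unitary matrix has density
\[
\prod_{j=1}^{q'}\frac{(n-j)!}{\pi^p(n-j-p)!}\cdot\det(I-S^*S)^{n-q'-p}\,\mathbf1_{\{\|S\|<1\}}.
\]
This classical formula follows by exposing the rows one at a time; see also \cite{Collins}. The constant in front is at most $(n/\pi)^{q'p}$, while the Gaussian density is $(n/2\pi)^{q'p}e^{-n\|S\|_F^2/2}$. If $q'=1$, then $(1-\|S\|_F^2)^{n-1-p}\le e^{-n\|S\|_F^2/2}$, so the ratio of the densities is at most $2^p$. For any $q'$, the bound $\|S\|_F^2\le p$ shows that the ratio is at most $2^{np}e^{np/2}\le4^{np}$. We multiply $m$ bounds of the first kind in the spherical model, and $K$ of the second kind in the unitary model.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:geometry}}
The vector $w+\kappa_i(w)$ is a difference of two points of $\cC_i$, so its norm is at most $2y_i$. This gives the second inequality in (A1).

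For the first, scale so that $y_i=1$, and write $N=\kappa_i(w)+\Pi_iw$. If $|w|\ge1/2$, then $|N|\le2|w|\le4|w|^2$. If $|w|<1/2$, put $\varphi=\ba_i^*Z$, $u=\varphi+w$ and $w_\perp=(I-\Pi_i)w$, and let $\vartheta<\pi/2$ be the angle between $u$ and $\varphi$. Then
\[
N=(\cos\vartheta-1)\varphi+(|u|^{-1}-1)w_\perp.
\]
Here $1-\cos\vartheta\le\sin^2\vartheta=|w_\perp|^2/|u|^2\le4|w|^2$ and $\big||u|^{-1}-1\big|\le2|w|$. So $|N|\le6|w|^2$.

For $\zeta=Z\Omega\in\cT$ we have $\operatorname{Re}(\ba_i^*Z\Omega Z^*\ba_i)=0$, that is, $\Pi_iA_i\zeta=0$. Moreover $\|\Omega\|\le\|\zeta\|_F/\gamma$. Hence $|A_i\zeta|\le y_i\|\zeta\|_F/\gamma$, and
\[
\dist(Z+\zeta,\cZ)\le\|Z(e^\Omega-I-\Omega)\|_F\le\frac{\|\Omega\|^2}2\le\frac{\|\zeta\|_F^2}{2\gamma^2}.
\]
This proves (A2).\qed

\subsection{Proofs of Lemmas~\ref{lem:gap} and~\ref{lem:small}}
\begin{proof}[Proof of Lemma~\ref{lem:gap}]
For a fixed unit vector $\bx$, the function $\|\bA\bx\|$ is $1$-Lipschitz and has second moment $m/n\le1/\gamma$. By \eqref{eq:conc} and a $1/2$-net of size $5^{2n}$, we have $\|\bA\|\le2(\gamma^{-1/2}+11)$ with probability at least $1-2e^{-n}$. This determines $\Lambda$.

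The operator $H_i$ is the identity on $\cT$ and preserves $\cT^\perp$. So we need a lower bound on $\sum_{j\ne i}|\Pi_jA_jX|^2$ for unit $X\in\cT^\perp$. We combine a small-ball estimate with a net. With $M=XZ^*+ZX^*$,
\[
|\Pi_jA_jX|=\frac{|\ba_j^*M\ba_j|}{2y_j}.
\]
The condition $X\perp\cT$ means that $Z^*X$ is Hermitian. Therefore
\[
\|M\|_F^2=2\|ZX^*\|_F^2+2\operatorname{tr}\big((Z^*X)^2\big)\ge2\gamma^2.
\]
As $M$ has rank at most $2r$, we get $\|M\|\ge\gamma/\sqrt r$.

Fix $X$ and $i$, and let $J=J_0\setminus\{i\}$, so that $|J|\ge(2r+\gamma/2)n$. Let $E$ be a subspace of dimension $2r$ that contains the columns of $X$ and $Z$. For a $CN(0,2I/n)$ vector $\mathbf g$ in $E$, the variable $\frac n2\mathbf g^*M\mathbf g$ is a combination of independent standard exponential variables whose coefficients are the eigenvalues of $M$. Its density is thus at most $1/\|M\|\le\sqrt r/\gamma$. The $\ell_1$-ball of radius $nx/2$ in $\R^J$ has volume $(nx)^{|J|}/|J|!\le(ex)^{|J|}$. By Lemma~\ref{lem:compare},
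\begin{equation}\label{eq:smallball}
\Pr\Big(\sum_{j\in J}|\ba_j^*M\ba_j|\le x\Big)\le16^{rm}\big(e\sqrt r\,x/\gamma\big)^{|J|}.
\end{equation}

For $0<t\le1$, fix a $(t/\sqrt\Lambda)$-net of the unit sphere of $\cT^\perp$ with at most $(3\sqrt\Lambda/t)^{2rn}$ points. Suppose that $\|\bA\|^2\le\Lambda$ and that $\sum_{j\ne i}|\Pi_jA_jX|^2\le t^2$ for some unit $X\in\cT^\perp$. Then the same sum is at most $4t^2$ at some point of the net. Since $\sum_jy_j^2\le\Lambda$, the Cauchy--Schwarz inequality gives $\sum_{j\in J}|\ba_j^*M\ba_j|\le4t\sqrt\Lambda$ at that point. By \eqref{eq:smallball} and a union bound over $i$ and the net, this has probability at most
\[
m\,C^n\,t^{|J|-2rn}\le m\,(Ct^{\gamma/2})^n.
\]
Choose $t$ with $Ct^{\gamma/2}\le e^{-1}$, and take $\mu=t^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $\mathbf u$ be a unit left singular vector of $Z$ with nonzero singular value, so that $y_j\ge\gamma|\ba_j^*\mathbf u|$. If (A4) fails, then there is a set $J\subset J_0$ with $|J|\ge s/2$ on which $|\ba_j^*\mathbf u|^2\le\eta^2/(\gamma^2m)$. For a $CN(0,2I/n)$ vector this inequality has probability at most $\eta^2/\gamma^2$. By Lemma~\ref{lem:compare}, with $E\ni\mathbf u$ and $\eta\le\gamma$, (A4) fails with probability at most
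\[
2^m\,16^{rm}\,(\eta/\gamma)^{\nu m}.
\]
This is less than $e^{-n}$ when $\eta$ is small enough in terms of $\nu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:orth}}
If $\|\bA\|^2\le\Lambda-1$, then $\|AH^pA^T\|\le\Lambda^{p+1}$. So (A5) is automatic for $p>p_0=\log_2(\Lambda/\theta)$, and it suffices to treat each $p\le p_0$ separately. The projections $\Pi_i$ are not Lipschitz functions of $\bA$, so we condition on them. We then show that the bilinear form in (A5) has a small conditional mean, and apply concentration.

Let $V\in\C^{n\times r}$ have orthonormal columns spanning the range of $Z$, and let $V_\perp$ complete it to a unitary matrix. Let $\cF$ be generated by the matrices $U_kV$. The $\Pi_i$ are $\cF$-measurable. Given $\cF$, the $U_k$ are independent and distributed as
\begin{equation}\label{eq:conditional}
U_k^0\,(VV^*+V_\perp W_kV_\perp^*),
\end{equation}
where $W_k$ is Haar unitary of size $n-r$, and $U_k^0$ is any fixed unitary matrix with the prescribed value of $U_k^0V$.

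Fix unit block vectors $\alpha$ and $\beta$ supported on disjoint sets $S$ and $S'$ of size $2s$. For any $m\times n$ matrix $\bA$, let $\widehat\bA$ be the nearest matrix, in Frobenius norm, whose squared operator norm is at most $\Lambda-1$. The map $\bA\mapsto\widehat\bA$ is a projection onto a convex set, so it is $1$-Lipschitz, and it commutes with sign changes of the rows. With the $\Pi_i$ held fixed, let $F(\bA)$ be the value of $\ip\alpha{AH^pA^T\beta}$ when $A$ and $H$ are formed from $\widehat\bA$. Then $F$ is $L$-Lipschitz for some $L=L(\Lambda,p_0)$. Let $\mathbf D$ be the diagonal matrix that changes the signs of the rows in $S'$. This change leaves $H$ unaffected, so
\begin{equation}\label{eq:odd}
F(\mathbf D\bA)=-F(\bA).
\end{equation}

\emph{The conditional mean.} We use the following fact. If $\Xi,\Xi'\in\C^{n\times r}$ have orthonormal columns and $n>r$, then there is a unitary $O$ with
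\[
O\Xi=\Xi',\qquad\|O-I\|_F\le3^r\|\Xi-\Xi'\|_F.
\]
To see this, note that a unit vector $u$ can be moved to a unit vector $u'$ by a special unitary rotation of a complex plane containing both, at Frobenius distance $\sqrt2\|u-u'\|$ from the identity. Match the columns one at a time in this way, always rotating in the orthogonal complement of the columns already matched. If $e_j$ is the Frobenius distance to the identity after $j$ rotations, then $e_j\le e_{j-1}+\sqrt2(e_{j-1}+\|\Xi-\Xi'\|_F)$, which gives the bound.

Let $\mathbf D_k$ be the $n\times n$ diagonal sign matrix that changes those rows of $U_k$ that belong to $S'$. Given $\cF$, choose $O_k$ as above with $O_kU_kV=\mathbf D_kU_kV$. Put $U_k'=\mathbf D_kO_kU_k$, and form $\bA'$ from the $U_k'$. Since $U_k'V=U_kV$, \eqref{eq:conditional} shows that $\bA'$ and $\bA$ have the same conditional law. Moreover,
\[
\|\bA'-\mathbf D\bA\|_F^2\le\sum_k\|O_k-I\|_F^2\le4\cdot9^r\,\|(\bA V)_{S'}\|_F^2,
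\]
where $(\bA V)_{S'}$ consists of the rows of $\bA V$ in $S'$. By \eqref{eq:odd},
\begin{equation}\label{eq:mean}
\big|\E[F(\bA)\mid\cF]\big|=\frac12\big|\E[F(\bA')-F(\mathbf D\bA)\mid\cF]\big|\le3^rL\,\|(\bA V)_{S'}\|_F.
\end{equation}

The function $\|(\bA V)_{S'}\|_F$ is $1$-Lipschitz in the $U_k$ and has second moment $2rs/n$. There are at most $\exp(C\nu\log(e/\nu)n)$ choices of $S'$. By \eqref{eq:conc} and a union bound, if $\nu$ is small enough, then with probability at least $1-Ce^{-cn}$ the right side of \eqref{eq:mean} is at most $\theta/4$ for all $S'$.

\emph{The union bound.} By \eqref{eq:conditional}, $F$ is an $L$-Lipschitz function of the $W_k$. So \eqref{eq:conc} gives
\[
\Pr\big(|F-\E[F\mid\cF]|\ge\theta/4\;\big|\;\cF\big)\le2\exp\big(-n\theta^2/(384L^2)\big).
\]
Let $(S,S')$ range over all pairs of disjoint sets of size $2s$. Let $\alpha$ and $\beta$ range over $1/4$-nets of the corresponding unit spheres, each of size at most $9^{4rs}$. The total number of choices is at most $\exp(C\nu\log(e/\nu)n)$. For $\nu$ small enough, with probability at least $1-Ce^{-cn}$ we therefore have $|F|\le\theta/2$ for all of them. The norm of a bilinear form is at most twice its maximum on such nets. When $\|\bA\|^2\le\Lambda-1$ we have $\widehat\bA=\bA$, and (A5) follows.\qed

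\section{Discussion}
\subsection{Comparison with the analyses based on convexity}
Let $r=1$ and $\|\bz\|=1$. The condition of Zhang and Yu \cite{ZY} and the restricted strong convexity of Huang and Wang \cite{HW} both imply
\begin{equation}\label{eq:onestep}
\frac1m\sum_{j=1}^m\|P_j\bx-\bz\|^2\le\|\bx-\bz\|^2
\end{equation}
for every $\bx$ in a ball around $\bz$ with $\bz^*\bx>0$. Near the threshold, this inequality is false.

\begin{prop}\label{prop:fail}
Suppose that $\Sigma:=\sum_j|\ba_j^*\ba_1|^2<4$ and $0<y_1^2<1/2$. Then \eqref{eq:onestep} fails at a point $\bx$ with $\bz^*\bx>0$ and $\|\bx-\bz\|\le2y_1$.
\end{prop}
\begin{proof}
Choose $1<t<2/\sqrt\Sigma$, which forces $t<2$, and let $\bx=\bz-t(\ba_1^*\bz)\ba_1$. Then $\bz^*\bx=1-ty_1^2>0$. The number $\ba_1^*\bx=(1-t)\ba_1^*\bz$ has the wrong sign, so $|\ba_1^*(P_1\bx-\bz)|=2y_1$. Therefore
\begin{align*}
\sum_j\big(\|P_j\bx-\bz\|^2-\|\bx-\bz\|^2\big)&=\sum_j\big(|\ba_j^*(P_j\bx-\bz)|^2-|\ba_j^*(\bx-\bz)|^2\big)\\
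&\ge(4-t^2\Sigma)\,y_1^2>0.\qedhere
\end{align*}
\end{proof}

For three orthonormal bases, $\Sigma=3$. In the spherical model, $\Sigma=1+m/n+o(1)$ in probability, so the proposition applies when $m/n$ tends to a limit below $3$. In both models $y_1$ is of order $n^{-1/2}$. The convexity-type condition is thus sufficient for convergence from a ball of constant radius, but not necessary.

The earlier proofs also isolate a small set of equations with unreliable phases, the ``wedge'' of \cite{TV,ZY}. They require the other equations to outweigh its worst possible effect at every step, which costs a constant factor in $m$. Lemma~\ref{lem:gain} bounds the total effect over time instead. The constant $C_1$ may be very large, and this does no harm because it does not depend on the length $T$ of the time window.

\subsection{Initialization}
Our results are local, and concern a signal fixed before the sensing vectors are drawn. The constants that the proof gives for $\rho$ and $c$ are very small, and they tend to zero with $\gamma$. We do not provide an initialization that reaches the basin for every $m/n>2$. Since \eqref{eq:main} holds for all points of the basin at once, any method that attains a small enough constant error can be used, on the same data. Spectral methods do so when $m/n$ is large, and the state evolution in \cite{MXM} reaches any prescribed error when $m/n>64/\pi^2-4\approx2.5$. Convergence from an arbitrary initial point is proved in \cite{TV2} for real signals with a fresh measurement at each step; we do not address it here.

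\subsection{Other models}
Theorem~\ref{thm:det} is not restricted to spheres. For instance, (A1) holds with $\Pi_i=I$ and $B=4$ when $\cC_i$ is a translate of the square lattice $y_i\mathbb Z^2$, which describes complex measurements known modulo a period. The proof of Lemma~\ref{lem:orth} uses only that $Q$ is deterministic and that the $\Pi_i$ are determined by $\bA Z$. For other nonlinear functions of $\ba_i^*Z$ in our two models, it is therefore enough to check (A1)--(A4). Our proof of (A5) does use unitary invariance, and it does not cover coded diffraction patterns.

\section{Summary}
For a fixed complex signal, a bounded ratio $m/n$ and an initial point within a small constant relative distance, the randomized Kaczmarz algorithm converges linearly from $(2+\gamma)n$ random sensing vectors or from three random orthonormal bases. For well-conditioned matrices of fixed rank $r$, the ratio $2$ becomes $2r$. These ratios match the number of unknown parameters. The results follow from a deterministic condition under which random projections contract over $O(m)$ steps, even though a single step may increase the expected error.

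\end{document}
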